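\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{as}{Assumption}

\newcommand{\betahat}{\hat{\beta}}
\newcommand{\sigmahat}{\hat{\sigma}}
\newcommand{\ehat}{\hat{\epsilon}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{The Null Distribution of the Lasso-Based Heteroskedasticity Test by Rotation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \cite{s2022} that the coefficient of variation statistic computed from Lasso residuals is asymptotically normal under homoskedasticity. In the Gaussian model of that theorem, the direction of the residual vector is uniform on the sphere. The statistic therefore has exactly the distribution it would have if it were computed from the true errors, and the limit follows from the classical central limit theorem. The proof uses no error bound for the Lasso. It also removes the conditions on sparsity, the dimension, the covariance matrix, and the order of the tuning parameter.
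\end{abstract}

\section{Introduction}

Whether regression errors have a constant variance is usually judged from least squares residuals, as in the tests of \cite{bp1979} and \cite{w1980}. The theory of these tests keeps the number of covariates $p$ fixed while the sample size $n$ grows.

For Gaussian covariates with $p<n$ and $n-p\to\infty$, \cite{ly2019} introduced the coefficient of variation test (CVT) and derived its normal limit from the theory of Haar orthogonal matrices. \cite{bpy2016} treated fixed designs. To allow $p>n$, \cite{s2022} computed the same statistic from residuals of the Lasso (\citealt{t1996}) and named the resulting test LCVT. Theorem 1 of that paper shows that the null limit is unchanged if the number $s_0$ of nonzero coefficients is $o(\sqrt{n}/(\log p)^2)$ and the tuning parameter is a suitable multiple of $\sqrt{\log p/n}$.

However, the original proof, which is the only one we know of, rests on a good deal of high-dimensional theory. It expands the second and fourth sample moments of the residuals around those of the errors and bounds six remainder terms. This requires the compatibility condition for Gaussian designs, two oracle inequalities for the Lasso, and four maximal inequalities.

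In this note, we replace all of these estimates by one symmetry. Multiplying the data on the left by an orthogonal matrix changes neither their null distribution nor the Lasso objective, but it rotates the residual vector. Hence the direction of that vector is uniformly distributed, and the test statistic depends on nothing else. The residuals do not have to be close to the errors.

The ingredients are known. That a scale-invariant statistic has the same distribution under all spherically symmetric laws with no atom at zero is a classical principle; see \cite{e1969} and \cite{ke1977}. Orthogonal invariance of the Gaussian design underlies the least squares calculations of \cite{ly2019}. Closest to our argument, \cite{b2020} notes that penalized least squares estimators are unchanged when the data are rotated, and uses this to replace the noise by a spherically symmetric vector. Our contribution is to apply this invariance to the Lasso residuals and so obtain the null distribution of LCVT.

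Section 2 recalls the model and the statistic. Section 3 states the assumptions and the theorem, and Section 4 concludes. The whole proof is in the appendix.

\section{Model and Test Statistic}

For a vector $a$, we write $a^T$ for its transpose and $\|a\|$ and $\|a\|_1$ for its $\ell_2$ and $\ell_1$ norms. The symbol $\eqd$ means equality in distribution.

The observations $(X_i,Y_i)\in\mathbb{R}^p\times\mathbb{R}$ satisfy
\begin{equation*}
Y_i=X_i^T\beta_0+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation*}
where $\beta_0\in\mathbb{R}^p$ is unknown and $\epsilon_i$ has conditional variance $\sigma(X_i)^2$. Stacking them gives $Y=X\beta_0+\epsilon$ with $X\in\mathbb{R}^{n\times p}$. The null hypothesis is
\begin{equation*}
H_0:\ \sigma(\cdot)=\sigma_0\quad\text{for some constant }\sigma_0>0.
\end{equation*}

Given a tuning parameter $\lambda_0>0$, a Lasso estimator $\betahat$ is any minimizer over $\mathbb{R}^p$ of
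\begin{equation*}
L(\beta)=\frac{1}{n}\|Y-X\beta\|^2+2\lambda_0\|\beta\|_1.
\end{equation*}
Put $\ehat=Y-X\betahat$ and $\sigmahat^2=\|\ehat\|^2/n$. The statistic of LCVT is
\begin{equation*}
T=\frac{1}{n\sigmahat^4}\sum_{i=1}^n(\ehat_i^2-\sigmahat^2)^2.
\end{equation*}
Expanding the square shows that
\begin{equation}
T=g(\ehat),\qquad\text{where}\quad g(v)=\frac{n\sum_{i=1}^n v_i^4}{\|v\|^4}-1\quad\text{for }v\in\mathbb{R}^n\setminus\{0\}. \label{eq:g}
\end{equation}
Note that $g(v)$ depends on $v$ only through its direction $v/\|v\|$.

\section{Theoretical Results}

We need two assumptions. The first concerns the errors.

\begin{as}
\textup{For each $i$, $\epsilon_i=\sigma(X_i)\xi_i$, where $\xi=(\xi_1,\ldots,\xi_n)^T\sim N(0,I_n)$ is independent of $X$.}
\end{as}

This is Assumption 1 of \cite{s2022}. Under $H_0$, it gives $\epsilon=\sigma_0\xi$. The second assumption concerns the covariates.

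\begin{as}
\textup{The vectors $X_1,\ldots,X_n$ are independent with common distribution $N(0,\Sigma)$.}
\end{as}

Assumption 2 of \cite{s2022} also bounds the smallest eigenvalue of $\Sigma$ from below and its diagonal entries from above. Here $\Sigma$ is arbitrary and may be singular.

\begin{thm}
\label{thm1}
Let Assumptions 1 and 2 and $H_0$ hold. For all $n,p\geq1$, all $\beta_0\in\mathbb{R}^p$, and every constant $\lambda_0>0$, the statistic $T$ is defined almost surely, and
\begin{equation}
T\eqd g(\xi). \label{eq:exact}
\end{equation}
Moreover, as $n\to\infty$, with $p$, $\beta_0$, $\Sigma$, $\sigma_0$, and $\lambda_0$ depending on $n$ in any way,
\begin{equation}
\sqrt{n}(T-2)\xrightarrow{d}N(0,24). \label{eq:limit}
\end{equation}
\end{thm}

Theorem 1 of \cite{s2022} is the special case of \eqref{eq:limit} in which $\Sigma$ obeys the bounds above, $s_0=o(\sqrt{n}/(\log p)^2)$, $p/n$ is bounded away from zero, $\log p=o(n)$, and $\lambda_0$ is a sufficiently large multiple of $\sqrt{\log p/n}$. By \eqref{eq:exact}, the null distribution of $T$ in fact depends on $n$ alone. Finite-sample critical values can thus be simulated from standard normal vectors without fitting any regression.

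The identity \eqref{eq:exact} is unconditional. For a fixed design, the distribution of scaled Lasso residuals does depend on the unknown parameters, which is why \cite{sb2018} calibrate their goodness-of-fit tests by the bootstrap. That dependence disappears once the Gaussian design is averaged over.

\section{Conclusion}

We showed that the asymptotic normality of LCVT under homoskedasticity follows from rotation invariance, whether or not the Lasso estimates $\beta_0$ well. Sparsity and tuning may still matter for power. As in the original proof, the tuning parameter is nonrandom, and we make no claim about its selection by cross-validation.

\section*{Appendix}

Besides the classical limit theorems, we use one textbook fact: the uniform distribution is the only probability distribution on the unit sphere of $\mathbb{R}^n$ that is invariant under all orthogonal matrices (see, e.g., \citealt{m1982}, Section 1.5).

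\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
\emph{Step 1: the residual vector is well defined and nonzero.}
This step is standard; compare \citet[Lemma 1]{t2013}. The function $L$ is continuous and tends to infinity with $\|\beta\|_1$, so it has a minimizer. Any two minimizers have the same residual vector, since otherwise their midpoint would have a smaller value of $L$, by strict convexity of $\|\cdot\|^2$ and convexity of $\|\cdot\|_1$. Thus $\ehat=r(X,Y)$ for a nonrandom function $r$.\footnote{The function $r$ is continuous, hence measurable. Indeed, $2\lambda_0\|\betahat\|_1\leq L(0)=\|Y\|^2/n$, so minimizers stay bounded along any convergent sequence of data, and each of their limit points is a minimizer for the limiting data.}

Almost surely $Y\neq0$, and then $\ehat\neq0$. For if $X\betahat=Y\neq0$, then $\betahat\neq0$, and
\begin{equation*}
L\bigl((1-t)\betahat\bigr)-L(\betahat)=\frac{t^2}{n}\|Y\|^2-2t\lambda_0\|\betahat\|_1
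\end{equation*}
is negative for small $t>0$, contradicting minimality.

\medskip
\emph{Step 2: its direction is uniform.}
Fix an $n\times n$ orthogonal matrix $Q$. Since $\|QY-QX\beta\|=\|Y-X\beta\|$ for every $\beta$, the data $(QX,QY)$ and $(X,Y)$ define the same objective $L$. Hence
\begin{equation*}
r(QX,QY)=QY-QX\betahat=Q\ehat.
\end{equation*}
Under $H_0$, the rows $(X_i^T,\,X_i^T\beta_0+\sigma_0\xi_i)$ of the matrix $Z=(X,Y)$ are independent centered Gaussian vectors with a common covariance matrix, say $\Omega$. So $QZ$ is centered Gaussian, and its covariances
\begin{equation*}
E\bigl[(QZ)_{i,j}(QZ)_{k,l}\bigr]=(QQ^T)_{i,k}\,\Omega_{j,l}=(I_n)_{i,k}\,\Omega_{j,l}
\end{equation*}
are those of $Z$. Therefore $(QX,QY)\eqd(X,Y)$, and
\begin{equation*}
Q\ehat=r(QX,QY)\eqd r(X,Y)=\ehat.
\end{equation*}
We also have $Q\xi\eqd\xi$. As $Q$ is arbitrary, $\ehat/\|\ehat\|$ and $\xi/\|\xi\|$ are both uniform on the unit sphere. By \eqref{eq:g},
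\begin{equation*}
T=g(\ehat/\|\ehat\|)\eqd g(\xi/\|\xi\|)=g(\xi),
\end{equation*}
which is \eqref{eq:exact}.

\medskip
\emph{Step 3: the limit.}
What remains is the classical limit for the kurtosis of a normal sample. We derive it with the Hermite polynomial $h(z)=z^4-6z^2+3$, a familiar device in normality testing (e.g., \citealt{bm2005}). The even moments $1,3,15,105$ of $\xi_1$ give
\begin{equation*}
E[h(\xi_1)]=0,\qquad E[h(\xi_1)^2]=105-12\cdot15+42\cdot3-36+9=24.
\end{equation*}
With $m_k=n^{-1}\sum_{i=1}^n\xi_i^k$, we have the identity
\begin{equation*}
\sqrt{n}\,\bigl(g(\xi)-2\bigr)=\frac{\sqrt{n}\,(m_4-3m_2^2)}{m_2^2}
=\frac{n^{-1/2}\sum_{i=1}^n h(\xi_i)-3\sqrt{n}\,(m_2-1)^2}{m_2^2}.
\end{equation*}
Because $E[(m_2-1)^2]=2/n$, we have $\sqrt{n}\,(m_2-1)^2\to0$ and $m_2\to1$ in probability. The central limit theorem and Slutsky's lemma now give $\sqrt{n}\,(g(\xi)-2)\xrightarrow{d}N(0,24)$, and \eqref{eq:limit} follows from \eqref{eq:exact}.
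\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2016)]{bpy2016}
Bai, Z., Pan, G., and Yin, Y. (2016). Homoscedasticity tests for both low and high-dimensional fixed design regressions. arXiv:1603.03830.

\bibitem[Bellec(2020)]{b2020}
Bellec, P.~C. (2020). Out-of-sample error estimate for robust M-estimators with convex penalty. arXiv:2008.11840.

\bibitem[Bontemps and Meddahi(2005)]{bm2005}
Bontemps, C. and Meddahi, N. (2005). Testing normality: a GMM approach. \emph{Journal of Econometrics}, 124:149--186.

\bibitem[Breusch and Pagan(1979)]{bp1979}
Breusch, T.~S. and Pagan, A.~R. (1979). A simple test for heteroscedasticity and random coefficient variation. \emph{Econometrica}, 47:1287--1294.

\bibitem[Efron(1969)]{e1969}
Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{Journal of the American Statistical Association}, 64:1278--1302.

\bibitem[Kariya and Eaton(1977)]{ke1977}
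Kariya, T. and Eaton, M.~L. (1977). Robust tests for spherical symmetry. \emph{The Annals of Statistics}, 5:206--215.

\bibitem[Li and Yao(2019)]{ly2019}
Li, Z. and Yao, J. (2019). Testing for heteroscedasticity in high-dimensional regressions. \emph{Econometrics and Statistics}, 9:122--139.

\bibitem[Muirhead(1982)]{m1982}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem[Shah and B\"uhlmann(2018)]{sb2018}
Shah, R.~D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B}, 80:113--135.

\bibitem[Shinkyu(2022)]{s2022}
Shinkyu, A. (2022). Testing heteroskedasticity in high-dimensional linear regression. arXiv:2210.17339.

\bibitem[Tibshirani(1996)]{t1996}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288.

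\bibitem[Tibshirani(2013)]{t2013}
Tibshirani, R.~J. (2013). The lasso problem and uniqueness. \emph{Electronic Journal of Statistics}, 7:1456--1490.

\bibitem[White(1980)]{w1980}
White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48:817--838.

\end{thebibliography}

\end{document}
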